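# THE INERTIAL PARAMETERS THAT GIVE STRONG CONVERGENCE OF THE ALTERNATED INERTIAL RELAXED CQ ALGORITHM CAN FORM ANY COANALYTIC SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Li established weak convergence of a relaxed CQ algorithm with alternated inertia for the multiple-sets split feasibility problem. For a fixed problem, we study the set of constant inertial parameters $\theta\in[0,1)$ for which their algorithm converges strongly from every starting point. In separable Hilbert spaces, with a Borel rule for choosing subgradients, this set is coanalytic. Conversely, we realize every coanalytic subset of $[0,1)$ by a problem in $\ell^2$ with two input constraints and a trivial output constraint. The constraint functions are maxima of countably many pieces, and the subgradient used is the gradient of any maximal piece. In particular, strong convergence may hold exactly for $\theta=0$, exactly for $\theta>0$, exactly for rational $\theta$, or exactly on a non-Borel set.

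**Keywords.** Alternated inertia; Coanalytic set; Multiple-sets split feasibility problem; Relaxed CQ algorithm; Strong convergence.

## 1. Introduction

Let $A:\mathscr H_1\to\mathscr H_2$ be a bounded linear operator between real Hilbert spaces, and let $C_i\subset\mathscr H_1$ and $Q_j\subset\mathscr H_2$ be closed convex sets. The Multiple-Sets Split Feasibility Problem (MSSFP) of Censor et al. [1] asks for a point of

$$S=\Big\{x\in\bigcap_{i=1}^tC_i \;\Big|\; Ax\in\bigcap_{j=1}^rQ_j\Big\}.\tag{1.1}$$

For $t=r=1$, the basic method is Byrne's CQ algorithm [2]. Yang [3] replaced its projections by projections onto half-spaces built from subgradients. Chen et al. [4] treated (1.1) by visiting such half-spaces cyclically, with an Armijo-line search.

Alternated inertia, which extrapolates only at odd steps, is due to Mu and Peng [5]. Shehu and Gibali [6] applied it to the relaxed CQ algorithm. Zhang and Li [7] then inserted the extrapolation

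$$\omega^k=x^k+\theta_k(x^k-x^{k-1}),\qquad k\text{ odd},$$

into the method of [4]. They obtained weak convergence for $0\le\theta_k\le\theta<\frac{1-\mu}{1+\mu}$, where $\mu$ is the line search constant. They also compared several choices of $\theta_k$ numerically, with each other and with $\theta_k=0$.

Iterations of this kind need not converge strongly. Counterexamples were given by Genel and Lindenstrauss [8] for fixed point iterations, by Güler [9] for the proximal point method, and by Hundal [10] for alternating projections, a special case of the CQ algorithm. Recently, Bauschke and Tung [11] found a simpler family of examples of Hundal's type, and Bùi et al. [12] treated the Douglas–Rachford method for two convex sets. Each of these works exhibits orbits that do not converge strongly. They do not address whether changing a parameter can restore strong convergence of all orbits on the same problem.

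We answer this question for the algorithm of [7] with $\theta_k\equiv\theta$. Given a problem and a rule for choosing subgradients, put

$$\Theta=\{\theta\in[0,1)\mid\text{every generated sequence converges strongly to a point of }S\}.\tag{1.2}$$

Theorem 3.1 shows that, for separable spaces and Borel rules, *the sets that occur as $\Theta$ are exactly the coanalytic subsets of $[0,1)$*. This class contains all Borel sets. Each such set occurs with $t=2$, a trivial output constraint, and the usual subgradient rule for a maximum of functions. In these examples, every $\theta\notin\Theta$ has starting points from which the distance to $S$ never falls by more than an arbitrarily small fraction. Thus the weak convergence in [7] cannot be upgraded for any $\theta$, and strong convergence for one value of $\theta$ implies nothing about another. We know of no earlier example in which $\Theta$ differs from both $\emptyset$ and $[0,1)$.

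Two ideas are borrowed. Rotating a vector slowly through successive coordinate planes goes back to [8, 10], and the reading of alternated inertia as alternated over-relaxation appears in Iutzeler and Hendrickx [13]. The form of the theorem is reminiscent of Kaufman's realization of bounded analytic sets as point spectra [14], which we do not use.

Section 2 collects the background. Section 3 contains the construction and the theorem. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

We write $\mathbf N=\{1,2,\dots\}$, $P_D$ for the projection onto a closed convex set $D$, and $(e_i)$ for the standard basis of $\ell^2$. The positive and negative parts $z_+$ and $z_-$ of a vector are taken coordinatewise. For $\sigma\in\mathbf N^{\mathbf N}$, the word formed by its first $n$ terms is $\sigma|n$.

**Lemma 2.1.** [15] *The following hold in a real Hilbert space.*

(i) *If $D$ is closed and convex, $x^*\in D$, and $\lambda\in[0,2]$, then*
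$$\|x+\lambda(P_Dx-x)-x^*\|^2\le\|x-x^*\|^2-\lambda(2-\lambda)\|P_Dx-x\|^2.$$

(ii) *Let a sequence be Fejér monotone with respect to a nonempty closed convex set $S$. It converges weakly to a point of $S$ if all its weak cluster points lie in $S$. It converges strongly to a point of $S$ if and only if the infimum of its distances to $S$ is zero.*

(iii) *A convex function that is bounded on bounded sets is weakly lower semicontinuous and Lipschitz on bounded sets. Its subdifferential is bounded on bounded sets.*

A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathbf N^{\mathbf N}$ with the product topology. It is *coanalytic* if its complement is analytic.

**Lemma 2.2.** [16, Section 14] *The projection of a Borel subset of a product of two Polish spaces onto either factor is analytic. Every Borel set is coanalytic, and every uncountable Polish space has a coanalytic subset that is not Borel.*

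We call $c=\sup\{0,h_1,h_2,\dots\}$ a *max-function* if the supremum is attained at every point and each *piece* $h_m$ is convex, continuous, and continuously differentiable where it is positive. The *standard rule* for $c$ returns $0$ if $c(x)=0$. Otherwise it returns $\nabla h_m(x)$ for any $m$ with $h_m(x)=c(x)$. In both cases the result lies in $\partial c(x)$.

## 3. Algorithm and its Strong Convergence

Let $C_i=\{c_i\le0\}$ and $Q_j=\{q_j\le0\}$ with real-valued $c_i$ and $q_j$. For $\xi_i^k\in\partial c_i(x^k)$, $\eta_j^k\in\partial q_j(Ax^k)$, and weights $\beta_j>0$, put

$$C_i^k=\{x\mid c_i(x^k)+\langle\xi_i^k,x-x^k\rangle\le0\},\qquad Q_j^k=\{y\mid q_j(Ax^k)+\langle\eta_j^k,y-Ax^k\rangle\le0\},$$

and $f_k(x)=\frac12\sum_j\beta_j\|(I-P_{Q_j^k})Ax\|^2$. We keep the hypotheses of [7].

(A1) $S\ne\emptyset$.

(A2) All $c_i$ and $q_j$ are convex and weakly lower semicontinuous.

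(A3) Subgradients of $c_i$ and $q_j$ are available at every point, and the subdifferentials are bounded on bounded sets.

We start the algorithm at an even index, so that one initial point suffices.

**Algorithm 3.1.** [7] Fix $\gamma>0$, $l,\mu\in(0,1)$, $\theta\in[0,1)$, and $x^0\in\mathscr H_1$. For $k\ge0$, let $[k]\in\{1,\dots,t\}$ be congruent to $k$ modulo $t$, and set

$$\omega^k=\begin{cases}x^k,&k\text{ even},\\ x^k+\theta(x^k-x^{k-1}),&k\text{ odd},\end{cases}$$

$$\bar x^k=P_{C^k_{[k]}}(\omega^k-\alpha_k\nabla f_k(\omega^k)),\qquad x^{k+1}=P_{C^k_{[k]}}(\omega^k-\alpha_k\nabla f_k(\bar x^k)).$$

Here $\alpha_k$ is the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which $\alpha_k\|\nabla f_k(\omega^k)-\nabla f_k(\bar x^k)\|\le\mu\|\omega^k-\bar x^k\|$.

A *rule* specifies, for each constraint function and each point, a nonempty set of permitted subgradients. It is *Borel* if its graphs are Borel sets. The standard rule is Borel, and so is the rule permitting all subgradients. A *run* is any sequence generated by Algorithm 3.1 with permitted subgradients. Definition (1.2) refers to all runs from all starting points.

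**Lemma 3.1.** *If (A1)–(A3) hold, $\mathscr H_1$ and $\mathscr H_2$ are separable, and the rule is Borel, then $\Theta$ is coanalytic.*

*Proof.* Consider the Polish space of tuples $\big(\theta,(x^k,(\xi_i^k)_i,(\eta_j^k)_j,\alpha_k)_{k\ge0}\big)$. If $\xi_i^k=0$, then $P_{C_i^k}=I$ by (A1). Otherwise,

$$P_{C_i^k}x=x-\big(c_i(x^k)+\langle\xi_i^k,x-x^k\rangle\big)_+\,\xi_i^k/\|\xi_i^k\|^2.$$

The same applies to $Q_j^k$. Hence being a run is expressed by countably many Borel conditions. The condition that $\{x^k\}$ is Cauchy and $\operatorname{dist}(x^k,S)\to0$ is also Borel. Thus $[0,1)\setminus\Theta$ is the projection of a Borel set, and Lemma 2.2 applies. □

For the converse, fix a coanalytic set $E\subsetneq[0,1)$ and a continuous surjection

$$\Phi:\mathbf N^{\mathbf N}\to[0,1)\setminus E.$$

For $s\in\mathbf N^n$, put $B_s=\{\Phi(\sigma)\mid\sigma|n=s\}$.

The construction is a race between two constraints. The first rotates a vector from $e_i$ to $e_{i+1}$ in $N_i$ steps, for $i=1,2,\dots$. The second can erase the positive part of the first $i$ coordinates, but only after certain timers have run out. One timer runs out early when $\theta$ is very close to a number $b_i$. The other timers are switched on by coordinates called keys. Guards on the keys ensure that they can delay all late erasures only by spelling out some $\sigma$ with $\Phi(\sigma)=\theta$.

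**The space.** List the pairs $(n,b)$ with $n\in\mathbf N$ and $b\in\{j2^{-n^2}\mid1\le j\le2^{n^2}\}$ as $(n_i,b_i)_{i\in\mathbf N}$, with $n_i$ nondecreasing. We call $i$ a *stage* and $n_i$ its *level*. Note that $n_i\le i$ and $n_i\to\infty$.

A *key* of stage $i$ and level $n_i$ is a pair $\kappa=(i,s)$ with

$$s\in\mathbf N^{n_i},\qquad\operatorname{dist}(b_i,B_s)\le2^{1-n_i}.\tag{3.1}$$

It *conflicts* with a key $(i',s')$ if $n_{i'}=n_i+1$ and $s'$ does not extend $s$. Let $K$ be the countable set of keys, and let

$$\mathscr H=\ell^2(\mathbf N)\oplus\ell^2(\mathbf N)\oplus\ell^2(K).$$

For $x=(z,y,u)\in\mathscr H$, we use the rescaled coordinates $v_i=2^iy_i$ and $w_\kappa=2^iu_\kappa$, where $\kappa=(i,s)$.

Let $N_0=1$, and let $N_i\ge2N_{i-1}$ be integers. They are arbitrary until they are fixed in (3.7). Put

$$\varphi_i=\frac{\pi}{2N_i},\qquad\delta_i=4^{-n_iN_i}.$$

**The first constraint.** For $i\in\mathbf N$ and $1\le j\le N_i$, let

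$$a_{ij}(x)=z_i\sin(j\varphi_i)-z_{i+1}\cos(j\varphi_i).$$

Order these functions lexicographically, and define

$$c_1=\sup\big\{0,\ 3^{-(N_1+\dots+N_{i-1}+j)}a_{ij}\ \big|\ i\in\mathbf N,\ 1\le j\le N_i\big\}.\tag{3.2}$$

**The second constraint.** For $b,\delta\in(0,1]$, let

$$\psi_{b,\delta}(\zeta)=\begin{cases}\zeta^{1+b},&\zeta\ge\delta,\\ \max\{0,\ \delta^{1+b}+(1+b)\delta^b(\zeta-\delta)\},&\zeta<\delta.\end{cases}$$

This function is convex and nondecreasing. It vanishes exactly for $\zeta\le b\delta/(1+b)$ and is continuously differentiable where it is positive. Stage $i$ contributes three families of functions.

- $\mathcal F_{3i-2}$ consists of the *guards*. These are $w_\kappa-4$, for all keys $\kappa$ of level $n_i$ or $n_i+1$, and $w_\kappa+w_{\kappa'}-5$, for all keys $\kappa$ of stage $i$ and all $\kappa'$ with which $\kappa$ conflicts.
- $\mathcal F_{3i-1}$ consists of the *main timer* $\psi_{b_i,\delta_i}(|v_i|)$ and the *key timers* $\psi_{1,\delta_i}(w_\kappa-3)$, for all keys $\kappa$ of stage $i$. We call $|v_i|$ and $w_\kappa-3$ their *arguments*.
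- $\mathcal F_{3i}$ consists of the *eraser* $g_i(x)=\|(z_1,\dots,z_i)_+\|$.

Each family is uniformly bounded on bounded sets. Let $M_m\ge1$ be an upper bound for the members of $\mathcal F_m$ on $\{\|x\|\le m\}$. Put $\lambda_0=1$ and

$$\lambda_m=\frac{\lambda_{m-1}\,\delta_{\lceil m/3\rceil}^2}{2mM_m},\qquad c_2=\sup\{0,\ \lambda_mh\mid m\in\mathbf N,\ h\in\mathcal F_m\}.\tag{3.3}$$

These weights give

$$\lambda_{m'}h(x)\le\lambda_m/m\qquad\text{whenever }\|x\|\le m<m'\text{ and }h\in\mathcal F_{m'}.\tag{3.4}$$

**The problem.** Take $\mathscr H_1=\mathscr H_2=\mathscr H$, $A=I$, $t=2$, $r=1$, and $q_1\equiv0$. Use the standard rule for $c_1$ and $c_2$. Then $f_k\equiv0$ and $x^{k+1}=P_{C^k_{[k]}}\omega^k$, whatever $\gamma,l,\mu,\beta_1$ are.

**Lemma 3.2.** *The functions $c_1,c_2$ are max-functions, (A1)–(A3) hold, and $0\in S\subset\{x\mid z_+=0\}$. For every $\theta\in[0,1)$, every run converges weakly to a point of $S$ and satisfies $\|x^k\|,\|\omega^k\|\le\|x^0\|$ and $x^{k+1}-x^k\to0$.*

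*Proof.* The supremum in (3.2) is attained because $|a_{ij}(x)|\le\|x\|$. If $c_2(x)>0$, then by (3.4) only finitely many families matter at $x$. Among the keys occurring in them, only finitely many have $w_\kappa\ge1$. A member involving a key with $w_\kappa<1$ is either nonpositive or smaller than a guard $w_{\kappa'}-4>0$ of the same family. So the supremum in (3.3) is attained too.

Both functions are convex and bounded on bounded sets, by (3.4) in the case of $c_2$. Lemma 2.1 (iii) gives (A2) and (A3). All pieces are nonpositive at $0$, and $a_{i,N_i}(x)=z_i$. This proves the assertions about $S$.

For $x^*\in S$, Lemma 2.1 (i) gives $\|x^{2k+1}-x^*\|\le\|x^{2k}-x^*\|$ and

$$\begin{aligned}\|\omega^{2k+1}-x^*\|^2&\le\|x^{2k}-x^*\|^2-(1-\theta^2)\|x^{2k+1}-x^{2k}\|^2,\\ \|x^{2k+2}-x^*\|^2&\le\|\omega^{2k+1}-x^*\|^2-\|x^{2k+2}-\omega^{2k+1}\|^2.\end{aligned}$$

The norm bounds and $x^{k+1}-x^k\to0$ follow. Since $x^{k+1}\in C^k_{[k]}$,

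$$0\le c_{[k]}(x^k)\le\|\xi^k_{[k]}\|\,\|x^{k+1}-x^k\|\to0.$$

By Lipschitz continuity on bounded sets, $c_1(x^k)\to0$ and $c_2(x^k)\to0$ along the whole sequence. Thus all weak cluster points lie in $S$. Lemma 2.1 (ii) gives weak convergence of $\{x^{2k}\}$, and hence of $\{x^k\}$. □

*Cycle $k$* is the passage from $x^{2k}$ to $x^{2k+2}$. We say that $h\in\mathcal F_m$ *fires* in cycle $k$ if $c_2(x^{2k})>0$ and the rule selects the piece $\lambda_mh$ at $x^{2k}$. The weight cancels in the projection, so

$$\omega^{2k+1}=x^{2k}-(1+\theta)\frac{h(x^{2k})}{\|\nabla h(x^{2k})\|^2}\nabla h(x^{2k}).\tag{3.5}$$

If nothing fires, then $\omega^{2k+1}=x^{2k}$. By (3.4), if $m\ge\|x^0\|$ and no member of $\mathcal F_1,\dots,\mathcal F_m$ fires in cycle $k$, then

$$h(x^{2k})\le1/m\qquad\text{for all }h\in\mathcal F_m.\tag{3.6}$$

In the next two lemmas, "nonincreasing" refers to the sequence $x^0,\omega^1,x^2,\omega^3,\dots$ of an arbitrary run. Put

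$$G_i(x)=\|(z_{i+1},z_{i+2},\dots)_+\|,\qquad W_i(x)=\|z_+\|^2+\|(z_{i+1},z_{i+2},\dots)_-\|^2.$$

**Lemma 3.3.** (i) *The quantities $\|z_+\|$, $g_i$, and $W_i$ are nonincreasing. Each eraser fires at most once.*

(ii) *For all $i$ and $k$, $G_i(x^{2k})\le G_i(x^0)+\pi k\|x^0\|/N_i$.*

*Proof.* (i) Only two kinds of moves change $z$. When $g_m$ fires, (3.5) replaces each positive $z_j$ with $j\le m$ by $-\theta z_j$. This increases no coordinate and none of the listed quantities, and it makes $g_m=0$.

The other move is the projection onto some $\{a_{mj}\le0\}$, which we call a move *in plane $m$*. Let $\alpha=j\varphi_m\in(0,\pi/2]$. If this move is nontrivial, it replaces $(z_m,z_{m+1})$ by

$$(z_m,z_{m+1})+a_{mj}(x)(-\sin\alpha,\cos\alpha)=\tau(\cos\alpha,\sin\alpha),\qquad\tau=z_m\cos\alpha+z_{m+1}\sin\alpha.$$

Thus $z_m$ does not increase and $z_{m+1}$ does not decrease. The Cauchy–Schwarz inequality gives $\tau_\pm\le\|(z_m,z_{m+1})_\pm\|$, so neither $\|(z_m,z_{m+1})_+\|$ nor $\|(z_m,z_{m+1})_-\|$ increases. The monotonicity assertions follow by considering $m<i$, $m=i$, and $m>i$. Once $g_i$ has fired, it stays zero and cannot fire again.

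(ii) Put $R=\|x^0\|$. By the above, only a move in plane $i$ can increase $G_i$. Suppose that $a_{ij}$ is selected at $x^{2k+1}$. Let $z'$ be the $z$-part of $x^{2k+1}$, and let $\alpha=j\varphi_i$.

The projection sends coordinate $i+1$ of a vector $z$ to $\max\{z_{i+1},\tau\sin\alpha\}$, which is nondecreasing in both $z_i$ and $z_{i+1}$. The $z$-part of $\omega^{2k+1}$ is coordinatewise at most $z'$. Since $a_{ij}(x^{2k+1})>0$, the coordinate $z_{i+1}$ of $x^{2k+2}$ is therefore at most

$$z'_{i+1}+a_{ij}(x^{2k+1})\cos\alpha=(z'_i\cos\alpha+z'_{i+1}\sin\alpha)\sin\alpha.$$

If $j=1$, the right side is at most $R\varphi_i$. If $j\ge2$, maximality of the selected piece gives $a_{i,j-1}\le a_{ij}/3$ at $x^{2k+1}$. Also $a_{ij}-a_{i,j-1}\le R\varphi_i$ there, so $a_{ij}(x^{2k+1})\le2R\varphi_i$.

In both cases, the new coordinate is at most $(z'_{i+1})_+ +2R\varphi_i$. Hence

$$G_i(x^{2k+2})\le G_i(x^{2k+1})+2R\varphi_i\le G_i(x^{2k})+\pi R/N_i.$$

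Summing over the cycles proves (ii). □

**Lemma 3.4.** (i) *All $w_\kappa$ and $|v_i|$ are nonincreasing.*

(ii) *When a timer $\psi_{b,\delta}$ fires with argument at least $\delta$, the argument is multiplied by $|b-\theta|/(1+b)$. The timer fires at most $1+1/b$ times with argument less than $\delta$.*

(iii) *There is an integer $D_i\ge0$, depending only on $i$ and $N_1,\dots,N_{i-1}$, that bounds the total number of firings from $\mathcal F_1,\dots,\mathcal F_{3i-2}$ in every run with $\|x^0\|\le i$ and $\theta\in[0,1)$.*

*Proof.* The steps for $c_1$ leave $y$ and $u$ unchanged. Every piece of $c_2$ is nondecreasing in every $w_\kappa$, so (3.5) never increases $w_\kappa$.

Let a timer $\psi=\psi_{b,\delta}$ fire with argument $\zeta$. By (3.5), the new argument is $\zeta-(1+\theta)\psi(\zeta)/\psi'(\zeta)$ for a key timer, and the absolute value of this number for a main timer. For $\zeta\ge\delta$, the number equals $\zeta(b-\theta)/(1+b)$. It is positive for a key timer, since then $b=1$.

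For $\delta':=b\delta/(1+b)<\zeta<\delta$, the number equals $\delta'-\theta(\zeta-\delta')$. A key timer then never fires again. For a main timer, the new argument is at most $\max\{\delta',\zeta-2\delta'\}$. So there are at most $1+\delta/(2\delta')\le1+1/b$ such firings. This proves (i) and (ii).

For (iii), recall that each eraser fires at most once. The same holds for each guard, because it is nonpositive after firing and never increases. Since $|b-\theta|/(1+b)\le1/(1+b)<1$, parts (i) and (ii) bound the number of firings of each timer of stage $j<i$ in terms of $i$, $j$, and $N_j$.

It remains to count the guards and key timers that fire at all. A member involving a key with $w_\kappa<1$ is nonpositive or smaller than another member of its family, so it cannot fire. By (i), all keys involved in a firing therefore satisfy $w_\kappa\ge1$ at $x^0$. The keys occurring in $\mathcal F_1,\dots,\mathcal F_{3i-2}$ have stage at most $i^*$, the last stage of level $n_i+1$. At most $4^{i^*}i^2$ of them have $w_\kappa\ge1$ at $x^0$. Each member involves at most two keys, and (iii) follows. □

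We now fix the integers $N_i$ recursively by

$$N_i=\max\big\{2N_{i-1},\ i\,(D_i+2^{n_i^2}+i)\big\}.\tag{3.7}$$

This is legitimate because $D_i$ depends neither on the weights $\lambda_m$ nor on $N_i,N_{i+1},\dots$.

**Lemma 3.5.** *If $\theta\in E$, then every run converges strongly to a point of $S$.*

*Proof.* Fix a run and put $R=\|x^0\|$.

*Step 1. If a key $\kappa$ of stage $i\ge R$ conflicts with $\kappa'$, then at most one of their two timers ever fires.*

Suppose that both fire, and let $k$ be the first cycle in which one of them does. A key timer fires only when its coordinate exceeds $3$. By Lemma 3.4 (i), both $w_\kappa>3$ and $w_{\kappa'}>3$ at $x^{2k}$. So the guard $w_\kappa+w_{\kappa'}-5\in\mathcal F_{3i-2}$ exceeds $1$ there. Both timers belong to later families, which contradicts (3.6).

*Step 2. There are infinitely many stages $i$ such that $|b_i-\theta|\le2^{-n_i^2}$ and no key timer of stage $i$ ever fires.*

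For each $n$, choose a stage $i(n)$ of level $n$ with $|b_{i(n)}-\theta|\le2^{-n^2}$. Suppose that, for all large $n$, the timer of some key $(i(n),s_n)$ fires. By Step 1, $s_{n+1}$ extends $s_n$ for all large $n$. Hence there is $\sigma\in\mathbf N^{\mathbf N}$ with $s_n=\sigma|n$ for all large $n$. By (3.1), $\operatorname{dist}(\theta,B_{\sigma|n})\to0$. Continuity of $\Phi$ at $\sigma$ gives $\theta=\Phi(\sigma)\notin E$, a contradiction.

*Step 3. Along $\{x^{2k}\}$, we have $\|z_+\|\to0$.*

Let $i\ge R$ be a stage given by Step 2. Initially $|v_i|\le i2^i\le4^i$. Each firing of the main timer with $|v_i|\ge\delta_i=4^{-n_iN_i}$ multiplies $|v_i|$ by at most $2^{-n_i^2}$. So there are at most $1+2i+2N_i/n_i$ such firings. By Lemma 3.4 (ii), this timer fires at most $1+2^{n_i^2}$ further times.

No key timer of stage $i$ fires, and $g_i$ fires at most once. By (3.7), the total number of firings from $\mathcal F_1,\dots,\mathcal F_{3i}$ is at most

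$$D_i+2^{n_i^2}+2i+3+\frac{2N_i}{n_i}\le\frac{5N_i}{i}+\frac{2N_i}{n_i}\le\frac{7N_i}{n_i}.$$

Thus there is a cycle $k\le7N_i/n_i$ in which no member of these families fires. By (3.6) and Lemma 3.3 (ii), at $x^{2k}$ we have

$$\|z_+\|\le g_i(x^{2k})+G_i(x^{2k})\le\frac1{3i}+G_i(x^0)+\frac{7\pi R}{n_i}.$$

The right side tends to zero as $i\to\infty$. Since $\|z_+\|$ is nonincreasing, it tends to zero.

*Step 4. The sequence $\{x^{2k}\}$ is relatively compact.*

The $y$-parts are dominated coordinatewise in absolute value by the initial one, so they form a relatively compact set. The $u$-parts decrease coordinatewise and are bounded in $\ell^2(K)$, so they converge in norm by monotone convergence.

For the $z$-parts, let $\varepsilon>0$. Choose $k_0$ with $\|z_+\|^2<\varepsilon$ at $x^{2k_0}$, and then $i$ with $W_i(x^{2k_0})<2\varepsilon$. By Lemma 3.3 (i),

$$\sum_{j>i}z_j^2\le W_i<2\varepsilon\qquad\text{at }x^{2k}\text{ for all }k\ge k_0.$$

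The $z$-parts are therefore bounded with uniformly small tails, hence relatively compact.

Step 4 and Lemma 3.2 give strong convergence of the whole run. □

**Lemma 3.6.** *If $\theta\in[0,1)\setminus E$ and $\varepsilon\in(0,1)$, then there is $x^0\notin S$ such that every run from $x^0$ satisfies*

$$\operatorname{dist}(x^k,S)\ge(1-\varepsilon)\operatorname{dist}(x^0,S)\qquad\text{for all }k.\tag{3.8}$$

*Proof.* Write $\theta=\Phi(\sigma)$, and take $i_0$ so large that $1-\theta\ge2^{1-n_{i_0}}$. Define $x^0$ as follows. Let $z=e_{i_0}$. For each $i\ge i_0$, let $v_i=1$, and let $w_{(i,\sigma|n_i)}=4$ if $(i,\sigma|n_i)$ is a key. All other coordinates are zero. Then

$$\|x^0\|^2\le1+17\sum_{i\ge i_0}4^{-i}.\tag{3.9}$$

No two keys with nonzero coordinates conflict. Hence all guards are nonpositive at $x^0$, and none ever fires. The argument of a timer therefore changes only when that timer fires.

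Every stage $i\ge i_0$ has a timer with initial argument $1$ whose factor in Lemma 3.4 (ii) is at least $2^{-n_i}$. If $|b_i-\theta|\ge2^{1-n_i}$, take the main timer. Otherwise $(i,\sigma|n_i)$ is a key by (3.1), and its timer has factor $(1-\theta)/2\ge2^{-n_i}$. After at most $2N_i$ firings, the argument of the chosen timer is still at least $\delta_i$. By (3.3),

$$c_2(x^{2k})\ge\lambda_{3i-1}\delta_i^2>\lambda_{3i}\qquad\text{for }i\ge i_0,\ k\le2N_i.\tag{3.10}$$

Write $k=N_{i_0}+\dots+N_{i-1}+j-1$ with $i\ge i_0$ and $1\le j\le N_i$. We prove by induction on $k$ that the $z$-part of $x^{2k}$ is

$$\rho_k\big(\cos((j-1)\varphi_i)\,e_i+\sin((j-1)\varphi_i)\,e_{i+1}\big),\tag{3.11}$$

where $\rho_0=1$ and $\rho_{k+1}=\rho_k\cos\varphi_i$. This is true for $k=0$. Assume it for $k$.

The erasers $g_m$ with $m<i$ vanish at $x^{2k}$. For $m\ge i$, we have $k<2N_i\le2N_m$, so (3.10) gives $\lambda_{3m}g_m(x^{2k})\le\lambda_{3m}<c_2(x^{2k})$. Thus no eraser fires in cycle $k$, and both $x^{2k+1}$ and $\omega^{2k+1}$ have $z$-part (3.11).

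At this vector, $a_{ij}=\rho_k\sin\varphi_i>0$, and all earlier functions in the lexicographic list are nonpositive. The later ones are

$$a_{i,j+m}=\rho_k\sin((m+1)\varphi_i),\qquad a_{i+1,j'}\le\rho_k\sin(j'\varphi_{i+1}),\qquad a_{i',j'}=0\quad(i'\ge i+2).$$

So the function $m\ge1$ places after $a_{ij}$ has value at most $(m+1)\rho_k\sin\varphi_i$. Since $(m+1)3^{-m}<1$, the rule must select $a_{ij}$. Projection onto $\{a_{ij}\le0\}$ advances the angle by $\varphi_i$ and multiplies $\rho_k$ by $\cos\varphi_i$. This completes the induction.

Since $S\subset\{z_+=0\}$, for every $k$ we obtain

$$\operatorname{dist}(x^k,S)\ge\prod_{i\ge i_0}(\cos\varphi_i)^{N_i}\ge1-\frac{\pi^2}{8}\sum_{i\ge i_0}\frac1{N_i}.$$

The right side tends to $1$ as $i_0\to\infty$, because $N_i\ge2^i$. Together with (3.9) and $\operatorname{dist}(x^0,S)\le\|x^0\|$, this gives (3.8) for large $i_0$. □

**Theorem 3.1.** *For a set $E\subset[0,1)$, the following are equivalent.*

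(i) *$E$ is coanalytic.*

(ii) *$E=\Theta$ for some MSSFP in separable Hilbert spaces satisfying (A1)–(A3), some Borel rule, and some $\gamma,l,\mu,\beta_j$.*

(iii) *There is an MSSFP in $\ell^2$ satisfying (A1)–(A3), with $t=2$, $r=1$, $A=I$, $q_1\equiv0$, and max-functions $c_1,c_2$, on which Algorithm 3.1 with the standard rule behaves as follows for all $\gamma,l,\mu,\beta_1$.*

- *If $\theta\in E$, every run from every starting point converges strongly to a point of $S$.*
- *If $\theta\in[0,1)\setminus E$, every run converges weakly to a point of $S$, but for each $\varepsilon\in(0,1)$ there is $x^0\notin S$ from which every run satisfies (3.8).*

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Lemma 3.1. Assume (i). If $E=[0,1)$, take $c_1=c_2=0$. Otherwise use (3.2), (3.3), and (3.7). The space $\mathscr H$ is isometric to $\ell^2$, and Lemmas 3.2, 3.5, and 3.6 give (iii). □

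## 4. Examples

Each example applies Theorem 3.1 (iii), with the standard rule. The iterates do not depend on $\mu$, so any given $\theta\in[0,1)$ lies in the range allowed in [7] once $\mu$ is small enough.

**Example 4.1.** Take $E=\{0\}$. The non-inertial method of Chen et al. [4] then converges strongly from every starting point. Every $\theta\in(0,1)$, however small, destroys this property.

**Example 4.2.** Take $E=(0,1)$. Now the non-inertial method has runs that stay above $99\%$ of their initial distance to $S$ forever. Every $\theta\in(0,1)$ makes all runs converge strongly.

**Example 4.3.** The experiments in [7] compare $\theta=\frac14$ with $\theta=\frac15$. Taking $E=\{\frac14\}$ or $E=\{\frac15\}$ shows that either can be the only parameter giving strong convergence from all starting points.

**Example 4.4.** One may take for $E$ the rationals, the irrationals, or a Cantor set in $[0,1)$. By Lemma 2.2, $E$ may also be non-Borel. For such a problem, no Borel condition on $\theta$ is both necessary and sufficient for strong convergence of all runs.

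The half-space relaxation is essential for obtaining all of these sets. Suppose that $f_k\equiv0$ and that exact projections onto the $C_i$ are used. By Lemma 2.1, strong convergence to a point of $S$ is equivalent to $\inf_k\operatorname{dist}(x^{2k},S)=0$. Now $x^{2k}$ is nonexpansive in $x^0$ and continuous in $\theta$. So, for a countable dense set $X\subset\ell^2$,

$$\Theta=\bigcap_{x^0\in X}\ \bigcap_{m\in\mathbf N}\ \bigcup_{k\ge0}\{\theta\in[0,1)\mid\operatorname{dist}(x^{2k},S)<1/m\}.$$

This is a $G_\delta$ set, which excludes both the rationals and the non-Borel sets.

## 5. Conclusion

For separable Hilbert spaces and Borel subgradient rules, the sets of constant inertial parameters for which the algorithm of Zhang and Li converges strongly from all starting points are exactly the coanalytic subsets of $[0,1)$. Two max-function constraints with the standard rule suffice to realize each of them, under arbitrary tie-breaking.

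The construction relies on that rule, and on the fact that for $t=2$ the extrapolation always follows the same constraint. We have not determined which sets occur for odd $t$, for differentiable constraint functions, or when every subgradient is permitted.
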